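\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tp}{^{\top}}
\newcommand{\Lc}{\mathcal{L}_{n,r}}
\newcommand{\Dc}{\mathcal{D}_n}
\newcommand{\Lo}{L^{\circ}}
\newcommand{\Do}{D^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\mathbb{C}^{+}}

\begin{document}

\title{Global convergence of alternating minimization for Factor Analysis, with a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the least-squares approximation of an $n\times n$ covariance matrix by a positive semidefinite matrix of rank $r$ plus a nonnegative diagonal matrix. We prove that alternating minimization solves this non-convex problem globally when the loadings are Gaussian and $r/n$ tends to any $\alpha\in(0,1)$. If the idiosyncratic variances stay below an explicit threshold, the iterates converge to the unique minimizer from every initial point, at any linear rate larger than $\alpha(2-\alpha)$. This remains true under small errors in the covariance matrix. The threshold is sharp: as soon as one variance exceeds it, a vanishing error can create a spurious local minimum that traps the algorithm. For arbitrary bounded variances, a bounded number of iterations still recovers all but a small fraction of them.
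\end{abstract}

\section{Introduction}

Splitting a covariance matrix into a low rank part and a diagonal part is the algebraic core of Factor Analysis, a subject that goes back to Spearman \cite{spearman}. One of the oldest ways to do it is to guess the diagonal part, extract $r$ principal components from the remainder, correct the diagonal, and repeat. This is the iterated principal factor method \cite{harman}. Ciccone, Ferrante and Zorzi \cite{cfz} formulated it, with the appropriate sign constraints, as an alternating minimization algorithm. They observed that it recovers randomly generated models from a random starting point, and that it remains fast when $r$ grows in proportion to the dimension $n$. Their convergence analysis is local and rests on assumptions about the trajectory, so it does not explain these observations.

In this work we prove global convergence for Gaussian loadings with $r/n\to\alpha\in(0,1)$, and we identify the point at which it breaks down. This point is a threshold $\tau$ on the idiosyncratic variances. For independent loadings of variance $1/n$ it is
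\[
\tau=1-\sqrt{\alpha}.
\]
With probability tending to one, the following statements hold.
\begin{itemize}
\item For arbitrary bounded variances and every initial point, a number of iterations independent of $n$ recovers, to any fixed accuracy, each variance below $\tau$ and all but a small fraction of the others (Theorem \ref{th:all}).
\item If all variances are below $\tau$, the problem has no spurious local minima. Every run converges to the minimizer, at any linear rate larger than $\alpha(2-\alpha)$. This also holds for a sample covariance matrix computed from $O(n)$ observations (Theorem \ref{th:main}).
\item If one variance exceeds $\tau$, the algorithm can stall. After a vanishing perturbation of the data it can converge to a spurious local minimum (Theorem \ref{th:trap}).
\end{itemize}

The proof uses the fact that the diagonal has only $n$ degrees of freedom, whereas the loadings have order $n^2$. Random matrix asymptotics therefore hold for all diagonals at once, however they depend on the data. In the limit, stationarity becomes an equation for the distribution of the errors on the diagonal. The main step, Lemma \ref{le:order}, is a comparison between spectral measures which forces this distribution to be a point mass.

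Section \ref{se:pre} reviews the literature and defines the model, and Section \ref{se:alg} recalls the algorithm. Section \ref{se:spec} contains the spectral analysis. Global convergence is proved in Section \ref{se:conv}, and sharpness of the threshold in Section \ref{se:sharp}.

\subsection{Notation}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle M,N\rangle=\tr(M\tp N)$. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. We write $\diag M$ for the diagonal part of $M$, and $M_{TT}$ for the principal submatrix indexed by $T$. If $u_k$ are orthonormal eigenvectors of $M$, the \emph{spectral measure of $M$ at $e_i$} gives mass $(e_i\tp u_k)^2$ to $\lambda_k(M)$. The open upper half-plane is $\Cp$, and the Stieltjes transform of a measure $\rho$ is $m_\rho(z)=\int(t-z)^{-1}d\rho(t)$. Constants do not depend on $n$ unless we say so.

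\section{Preliminaries in Factor Analysis and Problem Definition}\label{se:pre}

In the factor model $y=Ax+z$, the $r$ common factors $x$ have identity covariance. The idiosyncratic component $z$ is independent of $x$ and has a diagonal covariance $\Do$. Hence $y$ has covariance $\Lo+\Do$, with $\Lo=AA\tp$. The decomposition is generically unique when $(n-r)^2>n+r$, which is Ledermann's bound \cite{btb}, so every proportion $r/n\to\alpha<1$ is admissible. We are given
\[
\Sigma=\Lo+\Do+E,
\]
where the symmetric matrix $E$ represents estimation or modelling errors. As in \cite{cfz}, we consider the minimum residual problem (see also \cite{hj,bcm})
\begin{equation}\label{problem}
\min_{L\in\Lc,\;D\in\Dc}\ \|\Sigma-L-D\|_F^2 .
\end{equation}
Here $\Lc$ is the set of positive semidefinite matrices of rank at most $r$, and $\Dc$ is the set of nonnegative diagonal matrices. A solution with some $D_{ii}=0$ is called a \emph{Heywood case}.

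Low rank plus diagonal decomposition is NP-hard in general \cite{tvz}, so a global guarantee requires assumptions. For convex relaxations much is known. When $E=0$, minimum trace factor analysis is exact if the coherence of $\Lo$, that is, the largest diagonal entry of the projector onto its range, is less than $1/2$ \cite{scpw}. For a uniformly random range, its threshold is $n-r\sim2\sqrt n$, by the recent proofs of the ellipsoid fitting conjecture \cite{mw,cptx}. A version that tolerates errors is studied in \cite{ls}. Thus it is already known that the models below can be recovered by semidefinite programming. Our subject is the non-convex problem \eqref{problem} and the algorithm commonly used for it.

The closest result we know is due to Zhang, Cai and Wu \cite[Theorem 3]{zcw}. It concerns HeteroPCA, a variant of the iteration without sign constraints, started from the matrix with its diagonal deleted. It requires the coherence times the condition number of $\Lo$ to be below a small constant. The condition number is removed in \cite{zc} by deflation, under a stronger assumption on the coherence. Since the coherence is at least $r/n$, these results apply only when $r/n$ is small, and only to a prescribed initial point. Absence of spurious minima in matrix completion \cite{glm} is likewise proved for small rank, and with a regularizer. An alternating spectral scheme for the same decomposition is also studied in \cite{ya}.

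We adopt the following model, in which the factors may have different strengths. Let $n\to\infty$ with $r/n\to\alpha\in(0,1)$, and let
\[
A=n^{-1/2}XS^{1/2},
\]
where $X$ is an $n\times r$ matrix of independent standard Gaussian variables. The matrix $S$ is deterministic and diagonal, with entries $s_1,\dots,s_r\in[s_-,s_+]\subset(0,\infty)$. We assume that the empirical distribution of the $s_j$ converges to a law $p$ whose support contains $s_-$. The \emph{threshold} is the solution $\tau\in(0,s_-)$ of
\begin{equation}\label{tau}
\alpha\int\frac{s^2}{(s-\tau)^2}\,dp(s)=1 .
\end{equation}
We assume that this solution exists. It does whenever $p$ has an atom at $s_-$, or a density bounded away from zero near $s_-$. We also set
\begin{equation}\label{phi0}
\Phi_0(t)=t-\alpha t\int\frac{s}{s-t}\,dp(s),\qquad \lambda_-=\Phi_0(\tau).
\end{equation}
The number $\lambda_-$ is the limit of $\lambda_r(\Lo)$. For $S=I$ one finds $\tau=1-\sqrt\alpha$ and $\lambda_-=(1-\sqrt\alpha)^2$. Variances below the threshold can therefore be much larger than the smallest nonzero eigenvalue of $\Lo$.

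Only $\Lo$ is random. Our results hold simultaneously for all $\Do$, all $E$ and all initial points in the stated ranges, so these may depend on $\Lo$.

\section{The Algorithm}\label{se:alg}

Let $P_{\Lc}(M)$ be a nearest point of $\Lc$ to $M$. It is obtained by keeping those among the $r$ largest eigenvalues that are positive, with ties broken arbitrarily. Let $P_{\Dc}(M)$ be the positive part of $\diag M$. Starting from $D_0\in\Dc$, the algorithm of \cite{cfz} computes
\begin{equation}\label{iter}
L_k=P_{\Lc}(\Sigma-D_{k-1}),\qquad D_k=P_{\Dc}(\Sigma-L_k).
\end{equation}
For $D\in\Dc$ we write
\[
\Delta=\Do-D,\quad \delta_i=\Delta_{ii},\quad M=\Sigma-D=\Lo+\Delta+E,\quad R=M-P_{\Lc}(M).
\]
Problem \eqref{problem} amounts to minimizing $F(D)=\|R\|_F^2$ over $\Dc$. One iteration sends $D$ to $D^+$, where
\begin{equation}\label{update}
D^+_{ii}=\max\{0,\,D_{ii}+R_{ii}\},\qquad\text{that is,}\qquad \delta_i^+=\min\{\Do_{ii},\,\delta_i-R_{ii}\}.
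\end{equation}
We call $D$ a \emph{fixed point} if $D^+=D$ for some choice of the projection.

\begin{lemm}\label{le:basic}
The following hold.
\begin{enumerate}
\item[(i)] $F(D^+)\le F(D)-\|D^+-D\|_F^2$.
\item[(ii)] $\|R\|_F\le\|\Delta+E\|_F$ and $\|P_{\Lc}(M)-\Lo\|_F\le2\|\Delta+E\|_F$.
\item[(iii)] If $0\preceq\Do\preceq BI$, $\|\Lo\|\le4s_+$ and $\|E\|\le1$, then $\|\Do-D_k\|\le B':=B+4s_++1$ for all $k\ge1$.
\item[(iv)] $F$ attains its minimum on $\Dc$, and every local minimizer is a fixed point.
\end{enumerate}
\end{lemm}
\begin{proof}
Let $L=P_{\Lc}(M)$. The function $D'\mapsto\|\Sigma-L-D'\|_F^2$ majorizes $F$ and agrees with it at $D$. Its minimizer over the convex set $\Dc$ is $D^+$. This gives (i) and the second part of (iv). Claim (ii) holds because $\Lo\in\Lc$, and (iii) because $0\le(D_k)_{ii}\le\max\{\Sigma_{ii},0\}$. Finally, $R_{ii}\le\Sigma_{ii}-D_{ii}$, so the continuous function $F$ is coercive on $\Dc$.
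\end{proof}

We shall also differentiate the residual. Suppose that $M$ has eigenpairs $(\lambda_k,u_k)$ with $\lambda_r>\max\{\lambda_{r+1},0\}$. Then $R$ is a smooth function of $M$ nearby, and the gradient of $F$ is $-2\diag R$. By the Daleckii--Krein formula \cite[Chapter V]{bhatia}, the derivative $R'$ is self-adjoint and
\begin{equation}\label{deriv}
\langle H,R'[H]\rangle=\|\Pi_MH\Pi_M\|_F^2-2\sum_{k\le r<l}\frac{\lambda_l}{\lambda_k-\lambda_l}\,(u_k\tp Hu_l)^2 ,
\end{equation}
where $\Pi_M$ projects onto the span of $u_{r+1},\dots,u_n$. The projector onto $\ker\Lo$ is denoted by $\Pi$.

\section{Spectral analysis}\label{se:spec}

\subsection{The limiting spectral measures}

Let $\rho$ be a compactly supported probability measure, and let $a$ be the smallest point of its support. One should think of $\rho$ as the distribution of the errors $\delta_i$. The function
\[
h(w)=-\alpha\int\frac{s}{1+s\,m_\rho(w)}\,dp(s)
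\]
maps $\Cp$ to $\Cp$. It is analytic at infinity, and it is real and analytic on $(-\infty,a)$. By the Nevanlinna representation,
\[
h(w)=\text{const}+\int\frac{d\sigma(t)}{t-w}
\]
for a nonzero finite positive measure $\sigma$ with compact support in $[a,\infty)$. We define
\[
\Phi(w)=w-h(w),\qquad J(w)=\int\frac{d\sigma(t)}{|t-w|^2}.
\]

We use the following result of Biane \cite{biane97}, restated in \cite[Section 2.2]{cdff}; see \cite{hw} for its use with freely infinitely divisible laws such as ours. The map $\Phi$ is a conformal bijection from $\{w\in\Cp:\Im\Phi(w)>0\}$ onto $\Cp$. Its inverse $\omega$ extends to a continuous injection on $\Cp\cup\mathbb R$. The map $x\mapsto\Re\omega(x)$ is an increasing homeomorphism of $\mathbb R$, and for real $x$,
\[
\Im\omega(x)=\inf\{v\ge0:\ J(\Re\omega(x)+iv)\le1\}.
\]
In particular,
\begin{equation}\label{J}
J(\omega(x))\le1\ \text{ for all real $x$, with equality if }\Im\omega(x)>0 .
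\end{equation}

For real $\delta$, let $\nu_\delta$ be the probability measure with Stieltjes transform $1/(\delta-\omega(z))$. These measures form the Markov kernel of free convolution \cite{biane98}. They depend weakly continuously on $\delta$, and their supports are locally uniformly bounded. The measure $\nu_\delta$ may have an atom at the point where $\omega(x)=\delta$, if there is such a point. Elsewhere it has the density
\begin{equation}\label{density}
\frac{\Im\omega(x)}{\pi\,|\delta-\omega(x)|^2}.
\end{equation}
The mixture $\nu=\int\nu_\delta\,d\rho(\delta)$ has Stieltjes transform $m=m_\rho\circ\omega$, so that
\begin{equation}\label{subord}
\omega(z)=z-\alpha\int\frac{s}{1+s\,m(z)}\,dp(s).
\end{equation}
We note that $\nu$ is carried by $[a,\infty)$. Indeed, on $(-\infty,a)$ the function $J$ is increasing, $\Phi'=1-J$, and $\Phi(w)>w$. Hence $\omega(x)$ is real and less than $a$ for all $x<\sup_{w<a}\Phi(w)$, and this supremum is at least $a$.

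When $\rho$ is the point mass at $0$ we write $\omega_0$ and $\nu^0_\delta$, and we put $\mu=\nu_0^0$. In this case $\Phi=\Phi_0$ and $d\sigma=\alpha s^2dp$. By \eqref{tau}, $\omega_0$ maps $(-\infty,\lambda_-]$ onto $(-\infty,\tau]$, and it is not real immediately to the right of $\lambda_-$. If $\delta\le\tau$, the restriction of $\nu^0_\delta$ to $(-\infty,\lambda_-]$ is therefore an atom at $\Phi_0(\delta)$, of mass $\Phi_0'(\delta)$. If $\delta>\tau$, this restriction is zero. As $\Phi_0'(\tau)=0$, no $\nu_\delta^0$ has an atom at $\lambda_-$. The function
\begin{equation}\label{gamma}
\gamma(\delta):=\int_{x<\lambda_-}x\,d\nu^0_\delta(x)=
\begin{cases}\Phi_0(\delta)\Phi_0'(\delta)&\text{if }\delta\le\tau,\\ 0&\text{if }\delta>\tau\end{cases}
\end{equation}
is continuous. Since $\Phi_0(0)=0$ and $0<\Phi_0'<1$ on $(-\infty,\tau)$, we have
\begin{equation}\label{restoring}
0<\gamma(\delta)/\delta<1\qquad\text{for }\delta<\tau,\ \delta\neq0 .
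\end{equation}
Finally, $\mu$ has mass $1-\alpha$ at $0$, and the rest of its support begins at $\lambda_-$.

We return to a general $\rho$. The next lemma is the key to the analysis. It says that, below any cut-off, the coordinate with the smallest error has the smallest conditional mean.

\begin{lemm}\label{le:order}
Let $\delta>a$, and suppose that $\Im\omega>0$ at some point of $(-\infty,\theta)$. Then
\[
\frac{\int_{x<\theta}x\,d\nu_\delta(x)}{\nu_\delta((-\infty,\theta))}>
\frac{\int_{x<\theta}x\,d\nu_a(x)}{\nu_a((-\infty,\theta))}.
\]
\end{lemm}
\begin{proof}
Both measures are carried by the bounded set $\mathcal S$ of those $x$ for which $\Im\omega(x)>0$ or $\omega(x)\in\{a,\delta\}$. By \eqref{density}, their likelihood ratio is
\[
Q(x)=\frac{|\omega(x)-a|^2}{|\omega(x)-\delta|^2}\in[0,\infty].
\]
We claim that
\begin{equation}\label{mono}
Q(x')>\min\{Q(x),1\}\qquad\text{whenever }x\in\mathcal S\text{ and }x'>x .
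\end{equation}
Put $w=\omega(x)$ and $w'=\omega(x')$, so that $\Re w'>\Re w$. If $Q(x)\ge1$, then $\Re w\ge(a+\delta)/2$ and hence $Q(x')>1$. If $Q(x)=0$, the claim follows from the injectivity of $\omega$.

In the remaining case $c:=Q(x)\in(0,1)$ and $\Im w>0$. Let $t_0=(a-c\delta)/(1-c)$, and note that $t_0<a$. As a function of $\zeta\in\mathbb C$,
\[
|\zeta-a|^2-c|\zeta-\delta|^2=(1-c)|\zeta-t_0|^2+\text{const}.
\]
Thus $Q(x')\le c$ would imply $|w'-t_0|\le|w-t_0|$. For every $t\ge a$ we would then have
\[
|t-w'|^2-|t-w|^2=|w'-t_0|^2-|w-t_0|^2-2(t-t_0)(\Re w'-\Re w)<0 .
\]
Since $\sigma$ is carried by $[a,\infty)$, this would give $J(w')>J(w)=1$, contradicting \eqref{J}. This proves \eqref{mono}.

For $c\in(0,1]$, let $x_c=\inf\{x\in\mathcal S:Q(x)\ge c\}$, possibly $+\infty$. By \eqref{mono}, on $\mathcal S$ we have $Q<c$ to the left of $x_c$ and $Q>c$ to its right. The signed measure $\nu_\delta-c\nu_a$ is therefore nonpositive to the left of $x_c$ and nonnegative to its right. Its density is nonzero at every $x\ne x_c$ with $\Im\omega(x)>0$.

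For $c=1$ this signed measure has total mass zero, so $\nu_\delta((-\infty,\theta))\le\nu_a((-\infty,\theta))$. Both numbers are positive by hypothesis. Now take $c$ equal to their ratio. On $(-\infty,\theta)$, the measure $\nu_\delta-c\nu_a$ is nonzero and has total mass zero. Hence $x_c$ is finite and
\[
\int_{x<\theta}x\,d(\nu_\delta-c\nu_a)=\int_{x<\theta}(x-x_c)\,d(\nu_\delta-c\nu_a)>0 .\qedhere
\]
\end{proof}

\begin{rem}
The last two paragraphs of the proof are a standard argument for the reversed hazard rate order \cite{ss}. The geometry behind \eqref{mono} is related to the hyperbolic convexity of holomorphic level sets; see \cite{eg} and its references. The ratio $Q$ need not be monotone on all of $\mathcal S$.
\end{rem}

We can now solve the limiting stationarity equations. For $\theta\ge0$, let
\[
g_-(\delta)=\int_{x<\theta}x\,d\nu_\delta(x),\qquad g_+(\delta)=\int_{x\le\theta}x\,d\nu_\delta(x).
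\]

\begin{lemm}\label{le:point}
Suppose that $\theta\ge0$ and $\nu((-\infty,\theta])\ge1-\alpha$. Suppose also that $g_-(\delta)\le0$ for $\rho$-almost every $\delta$, and that $g_+(\delta)\ge0$ for $\rho$-almost every $\delta<0$. Then $\rho$ is a point mass.
\end{lemm}
\begin{proof}
Assume first that $\Im\omega>0$ somewhere in $(-\infty,\theta)$. If $a\ge0$, then $\nu$ is carried by $[0,\infty)$ and has a positive density on a subinterval of $(0,\theta)$. This gives $\int g_-\,d\rho>0$, contrary to the hypothesis. Thus $a<0$. Since $\theta\ge0$, the function $g_+$ is upper semicontinuous, and so $g_+(a)\ge0$.

Next, $\omega(\theta)\ne a$. Otherwise every $x<\theta$ would satisfy $\Re\omega(x)<a$, and hence $J(\omega(x))<J(a)\le1$. By \eqref{J}, $\omega$ would be real on $(-\infty,\theta)$. It follows that $\nu_a$ has no atom at $\theta$, so $g_-(a)=g_+(a)\ge0$. Lemma \ref{le:order} now gives $g_-(\delta)>0$ for every $\delta>a$. Therefore $\rho$ is concentrated at $a$.

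Assume instead that $\omega$ is real on $(-\infty,\theta]$. We compute the atoms of $\nu$, as in \cite{bv}. By \eqref{subord}, $\omega(x)$ is not real at any point where $m$ has a finite boundary value with positive imaginary part. So $\nu$ is singular on $(-\infty,\theta]$, and there it is carried by
\[
Z=\{x\le\theta:\ |m(x+iy)|\to\infty\text{ as }y\downarrow0\}.
\]
For $x\in Z$, equation \eqref{subord} gives $\omega(x+iy)=x+iy-(\alpha+o(1))/m(x+iy)$. Hence $\omega(x)=x$ and
\[
\nu_x(\{x\})=\lim_{y\downarrow0}\frac{-iy}{x-\omega(x+iy)}=\frac{\nu(\{x\})}{\nu(\{x\})+\alpha}.
\]
By \eqref{density}, the only point of $Z$ that $\nu_\delta$ can charge is $\delta$ itself. Consequently, on $Z$,
\[
d\nu(x)=\frac{\nu(\{x\})}{\nu(\{x\})+\alpha}\,d\rho(x).
\]
Thus $\nu$ is purely atomic on $Z$, and $\rho(\{x\})=\nu(\{x\})+\alpha$ at each of these atoms. Their total $\nu$-mass is at least $1-\alpha$, while their total $\rho$-mass is at most $1$. Hence there is exactly one atom, and $\rho$ is concentrated on it.
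\end{proof}

\subsection{Typical loading matrices}

All the probability needed in the paper is contained in the next lemma. The concentration inequalities in its proof can be found in \cite{vershynin,meckes}.

\begin{lemm}\label{le:typ}
There are deterministic sets $\mathcal G_n$ with $\mathbb P(\Lo\in\mathcal G_n)\to1$ such that every sequence of matrices $\Lo\in\mathcal G_n$ has the following properties.
\begin{enumerate}
\item[(T1)] $\Lo\succeq0$ has rank $r$ and norm at most $4s_+$. Its empirical spectral distribution tends to $\mu$, and $\lambda_r(\Lo)\to\lambda_-$. There is a unit eigenvector for $\lambda_r(\Lo)$ whose largest entry in modulus tends to $0$.
\item[(T2)] If $\varphi$ is continuous near $\{0\}\cup[\lambda_-,4s_+]$ and $|T|=o(n)$, then
\[
\Big\|\varphi(\Lo)_{TT}-\Big(\int\varphi\,d\mu\Big)I\Big\|\to0 .
\]
\item[(T3)] $\|\Pi H\Pi\|_F^2\ge((1-\alpha)^2-o(1))\|H\|_F^2$, uniformly over diagonal $H$.
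\item[(T4)] Fix $B$, and fix $z=iy$ with $y\ge2s_+$ rational. Put
\[
G=(\Lo+\Delta-z)^{-1},\qquad g=\frac1n\tr G,\qquad w=z-\alpha\int\frac{s}{1+sg}\,dp(s).
\]
Then $n^{-1}\tr\big(W[(\Delta-w)G-I]\big)\to0$, uniformly over diagonal $\Delta$ and $W$ with $\|\Delta\|\le B$ and $\|W\|\le1$.
\end{enumerate}
\end{lemm}
\begin{proof}
We reduce the properties to countably many statements of convergence in probability. A diagonal argument then produces the sets $\mathcal G_n$. By invariance we may write $\Lo=O\Lambda O\tp$, with $\Lambda$ diagonal and $O$ uniform on $SO(n)$ and independent of $\Lambda$.

\emph{(T1).} The limit $\mu$, whose Stieltjes transform is $-1/\omega_0$, is given by the Marchenko--Pastur theorem \cite{mp}. Since $\alpha<1$ and $\min_js_j$ tends to the left endpoint of the support of $p$, the smallest eigenvalue of $A\tp A$ tends to the left endpoint of its limiting spectrum \cite[Section 1]{bs}. This endpoint is $\lambda_-$. Moreover, $\|X\|^2/n\to(1+\sqrt\alpha)^2<4$, and each column of $O$ is uniform on the sphere.

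\emph{(T2).} By polynomial approximation it suffices to consider monomials $\varphi$. Condition on $\Lambda$, with $\|\Lambda\|\le4s_+$. For a fixed unit vector $v$, the quantity $v\tp\varphi(\Lo)v$ deviates from $n^{-1}\tr\varphi(\Lo)$ by more than $t$ with probability at most $2e^{-cnt^2}$. For rational $\kappa\in(0,1)$, take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\kappa n\rfloor$. Together they have at most $(9e/\kappa)^{\kappa n}$ points. With probability tending to one, the norm in (T2) is therefore at most $C\sqrt{\kappa\log(9e/\kappa)}$ for all $|T|\le\kappa n$. This bound tends to zero with $\kappa$.

\emph{(T3).} Let $\|H\|_F=1$, and let $T=\{i:|H_{ii}|>n^{-1/4}\}$, so that $|T|\le\sqrt n$. Write $H=H_1+H_2$, where $H_1$ is the part supported on $T$. With probability tending to one, all entries of $\Pi-(1-r/n)I$ are at most $n^{-1/3}$ in modulus. Then $\sum_{i\in T}\sum_{j\ne i}\Pi_{ij}^4\le n^{-1/6}$, and the Cauchy--Schwarz inequality gives
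\[
\|\Pi H\Pi\|_F^2=\sum_{i,j}H_{ii}H_{jj}\Pi_{ij}^2=(1-\alpha)^2\|H_1\|_F^2+\|\Pi H_2\Pi\|_F^2+o(1).
\]
For a fixed $H_2$, symmetry gives
\begin{align*}
\mathbb E\|\Pi H_2\Pi\|_F^2&=(\mathbb E\Pi_{11}^2-\mathbb E\Pi_{12}^2)\|H_2\|_F^2+\mathbb E\Pi_{12}^2\,(\tr H_2)^2\\
&\ge((1-\alpha)^2-o(1))\|H_2\|_F^2 .
\end{align*}
Now $\|\Pi H_2\Pi\|_F$ is a $2n^{-1/4}$-Lipschitz function of $O$. It therefore deviates from its mean by more than $t$ with probability at most $2\exp(-cn^{3/2}t^2)$. A union bound over a $t$-net of the possible $H_2$, of size at most $(3/t)^n$, proves the claim.

\emph{(T4).} It suffices to take $B$ an integer. First let $\Delta$ and $W$ be deterministic. Write $\Lo=\sum_js_jx_jx_j\tp$ with independent $x_j\sim N(0,I/n)$, and let $G_j$ be the resolvent with the $j$-th term removed. The Sherman--Morrison formula gives
\[
\tr(W\Lo G)=\sum_j\frac{s_j\,x_j\tp G_jWx_j}{1+s_j\,x_j\tp G_jx_j}.
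\]
The matrix $G-G_j$ has rank one and bounded norm. By the Hanson--Wright inequality, the two quadratic forms are thus within $o(1)$ of $n^{-1}\tr(WG)$ and of $g$, in probability and uniformly in $j$. Since $|s_jg|\le1/2$, we obtain
\[
n^{-1}\tr(W\Lo G)=(z-w)\,n^{-1}\tr(WG)+o(1).
\]
Together with $\Lo G=I-(\Delta-z)G$, this proves convergence in probability for every deterministic sequence $(\Delta,W)$.

For uniformity, note that the expression in (T4) is a Lipschitz function of the three traces $n^{-1}\tr(VG)$ with $V\in\{I,W,W\Delta\}$. The identity $G\Lo=I-G(\Delta-z)$ shows that $\|GA\|^2=\|G\Lo G^*\|$ is bounded for all $X$. Hence
\[
|d\tr(VG)|\le2\sqrt n\,\|V\|\,\|G\|\,\|GA\|\,\|dA\|_F\le C\|dX\|_F .
\]
By Gaussian concentration, each normalized trace deviates from its mean by more than $t$ with probability at most $4e^{-cn^2t^2}$. These traces are also Lipschitz in $(\Delta,W)$ for the spectral norm, and the pairs $(\Delta,W)$ have a $t$-net of size $e^{O(n)}$. So the traces are close to their means uniformly in $(\Delta,W)$, and the claim follows.
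\end{proof}

A sequence of matrices $\Lo\in\mathcal G_n$, possibly indexed by a subsequence of the dimensions, is called \emph{typical}. The rest of the paper is deterministic.

\section{Convergence analysis}\label{se:conv}

We first show that the algorithm can move slowly only when it is close to the true decomposition.

\begin{lemm}\label{le:macro}
Consider a typical sequence, with $\Do,D\in\Dc$, $\|\Delta\|$ bounded and $\|E\|\to0$. If $\|D^+-D\|_F=o(\sqrt n)$, then $\|\Delta\|_F=o(\sqrt n)$.
\end{lemm}
\begin{proof}
Let $\nu_{n,i}$ be the spectral measure of $M$ at $e_i$. Let $\Gamma_n$ be the law of the pair $(\delta_i,x)$, where $i$ is uniform and $x$ has law $\nu_{n,i}$. Put $\theta_n=\max\{\lambda_{r+1}(M),0\}$. Passing to a subsequence, we may assume that $\Gamma_n\to\Gamma$ weakly and that $\theta_n\to\theta$. Let $\rho$ be the first marginal of $\Gamma$. It suffices to show that $\rho$ is the point mass at $0$.

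We begin by identifying $\Gamma$. Let $\tilde m$ be the Stieltjes transform of its second marginal, and let
\[
w(z)=z-\alpha\int\frac{s}{1+s\tilde m(z)}\,dp(s)\in\Cp .
\]
Apply (T4) with $W$ a continuous function of $\Delta$; the term $E$ is negligible in the resolvent. We find that, for $\rho$-almost every $\delta$, the conditional law of $x$ given $\delta$ has Stieltjes transform $1/(\delta-w(z))$. This holds first for the values of $z$ in (T4), and then on $\Cp$ by analytic continuation. Integrating in $\delta$ gives $\tilde m=m_\rho\circ w$. Hence $\Phi(w(z))=z$, and so $w=\omega$. Thus
\[
d\Gamma=d\rho(\delta)\,d\nu_\delta(x).
\]
At least $n-r$ eigenvalues of $M$ are at most $\theta_n$, so $\nu((-\infty,\theta])\ge1-\alpha$.

The residual $R$ retains all eigenvalues of $M$ below $\theta_n$ and none above $\theta_n$. Therefore
\begin{equation}\label{sandwich}
\int_{x<\theta_n}x\,d\nu_{n,i}(x)\le R_{ii}\le\int_{x\le\theta_n}x\,d\nu_{n,i}(x).
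\end{equation}
By \eqref{update}, $D_{ii}^+-D_{ii}=\max\{R_{ii},-D_{ii}\}$. Moreover, $\|R\|$ is bounded, and $D_{ii}\ge\eps$ whenever $\delta_i\le-\eps$. The hypothesis thus gives
\begin{equation}\label{stat}
\sum_i\max\{R_{ii},0\}=o(n),\qquad\sum_{i:\,\delta_i\le-\eps}|R_{ii}|=o(n)\quad\text{for each }\eps>0 .
\end{equation}
Multiply \eqref{sandwich} by a nonnegative continuous function of $\delta_i$, average over $i$, and let $n\to\infty$. On $\mathbb R\times[0,\infty)$, the function $(x,\theta)\mapsto x\mathbf 1_{x<\theta}$ is lower semicontinuous and $(x,\theta)\mapsto x\mathbf 1_{x\le\theta}$ is upper semicontinuous. Hence \eqref{stat} yields $g_-(\delta)\le0$ for $\rho$-almost every $\delta$, and $g_+(\delta)\ge0$ for $\rho$-almost every $\delta<0$. By Lemma \ref{le:point}, $\rho$ is concentrated at one point $a$.

It follows that $\|M-\Lo-aI\|_F=o(\sqrt n)$. By the Hoffman--Wielandt inequality,
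\[
\frac1n\tr R=(1-\alpha)a+\frac1n\sum_{k\le r}\min\{\lambda_k(\Lo)+a,0\}+o(1).
\]
If $a>0$, this contradicts the first part of \eqref{stat}. If $a<0$, all but $o(n)$ indices satisfy $\delta_i\le a/2$, and it contradicts the second part. Hence $a=0$.
\end{proof}

Once the error is small on average, the coordinates evolve separately, each according to the function $\gamma$ in \eqref{gamma}.

\begin{lemm}\label{le:entry}
Consider a typical sequence, with $\|\Delta\|\le B$, $\|\Delta\|_F=o(\sqrt n)$ and $\|E\|\to0$. Then $\max_i|R_{ii}-\gamma(\delta_i)|\to0$.
\end{lemm}
\begin{proof}
Take any sequence of indices $i$; we may assume that $\delta_i\to\delta$. There is a set $T\ni i$ with $|T|=o(n)$ outside which the entries of $\Delta$ tend to zero uniformly. Let $I_T$ be the coordinate projector onto $T$. Then $M=\Lo+I_T\Delta+o(1)$ in the spectral norm. Put $G(z)=(\Lo-z)^{-1}$. By (T2),
\begin{equation}\label{GTT}
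G(z)_{TT}=-\omega_0(z)^{-1}I+o(1)\qquad\text{for each }z\in\Cp\cup(0,\lambda_-).
\end{equation}
For $z\in\Cp$, the resolvent identity now gives
\begin{align*}
[(M-z)^{-1}]_{TT}&=(I+G(z)_{TT}\Delta_{TT})^{-1}G(z)_{TT}+o(1)\\
&=(\Delta_{TT}-\omega_0(z))^{-1}+o(1).
\end{align*}
Hence the spectral measure of $M$ at $e_i$ tends to $\nu^0_\delta$.

It remains to locate the cut between retained and removed eigenvalues. By interlacing and (T1),
\[
\lambda_{r+1}(M)\le\lambda_{r+1-|T|}(\Lo)+o(1)=\lambda_-+o(1).
\]
For a fixed $x\in(0,\lambda_-)$ we have $\omega_0(x)>0$, so $G(x)_{TT}\prec0$ for large $n$ by \eqref{GTT}. Then
\[
\det(\Lo-tI_T-x)=\det(\Lo-x)\det(I-tG(x)_{TT})\ne0\qquad\text{for all }t\ge0 .
\]
No eigenvalue crosses $x$ as $t$ increases, so $\lambda_r(\Lo-BI_T)>x$. Therefore $\lambda_r(M)\ge\lambda_--o(1)$.

Thus $R$ retains all eigenvalues below $\lambda_--o(1)$ and none above $\lambda_-+o(1)$. Since $\nu_\delta^0$ has no atom at $\lambda_-$, we conclude that $R_{ii}\to\gamma(\delta)$.
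\end{proof}

The first theorem allows variances on both sides of the threshold.

\begin{theo}\label{th:all}
For all $B,\eps>0$ there are $K$ and $\eta>0$ such that the following holds with probability tending to one. For every diagonal $\Do$ with $0\preceq\Do\preceq BI$, every $E$ with $\|E\|\le\eta$, every $D_0\in\Dc$ and every $k\ge K$,
\[
\|L_k-\Lo\|_F+\|D_k-\Do\|_F\le\eps\sqrt n ,
\]
and
\[
|(D_k)_{ii}-\Do_{ii}|\le\eps\qquad\text{for every $i$ with }\Do_{ii}\le\tau-\eps .
\]
\end{theo}
\begin{proof}
Let $\Lo\in\mathcal G_n$ with $n$ large, and assume without loss of generality that $\eps<\tau/2$. By Lemma \ref{le:basic}(iii), all iterates after $D_0$ satisfy $\|\Delta\|\le B'$. Arguing by contradiction from Lemma \ref{le:macro}, for each $\eps'>0$ we obtain $0<\beta(\eps')\le\min\{\eps',1\}$ such that, for such iterates and large $n$,
\[
\|E\|\le\beta(\eps')\ \text{ and }\ \|D^+-D\|_F\le\beta(\eps')\sqrt n\quad\Longrightarrow\quad\|\Delta\|_F\le\eps'\sqrt n .
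\]
Fix $\eps'\le\eps/5$. Let $\beta_1=\beta(\eps')$, $\beta_2=\beta(\beta_1/2)$ and $\eta=\beta_2$.

We have $F(D_1)\le(B'+1)^2n$. By Lemma \ref{le:basic}(i), there is an index $1\le k\le K_1:=\lceil(B'+1)^2/\beta_2^2\rceil$ with $\|D_{k+1}-D_k\|_F\le\beta_2\sqrt n$. For this index,
\[
F(D_k)\le(\beta_1/2+\eta)^2n\le\beta_1^2n .
\]
All later steps then have length at most $\beta_1\sqrt n$. Hence $\|D_k-\Do\|_F\le\eps'\sqrt n$ for every $k\ge K_1$. Together with Lemma \ref{le:basic}(ii), this proves the first assertion.

For the second, let $c$ be the minimum of $|\gamma|$ on $[-B',-\eps/2]\cup[\eps/2,\tau-\eps]$. By \eqref{restoring}, $0<c\le\eps/2$. Lemma \ref{le:entry} shows that, if $\eps'$ was chosen small enough, then $|R_{ii}-\gamma(\delta_i)|\le c/2$ for all $i$ at every iteration $k\ge K_1$. Now let $\Do_{ii}\le\tau-\eps$. Since $D_{ii}\ge0$, we always have $\delta_i\le\tau-\eps$. By \eqref{update} and \eqref{restoring},
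\[
|\delta_i^+|\le|\delta_i-R_{ii}|\le|\delta_i|-|\gamma(\delta_i)|+c/2 .
\]
So $|\delta_i|$ decreases by at least $c/2$ per step while it is at least $\eps/2$. From below $\eps/2$ it cannot jump above $\eps$. We may take $K=K_1+\lceil2B'/c\rceil+1$.
\end{proof}

We now come to the main result.

\begin{theo}\label{th:main}
Let $0<\eps<\tau$ and $\alpha(2-\alpha)<q<1$. There are $C$ and $\eta>0$ such that the following holds with probability tending to one, for every diagonal $\Do$ with $0\preceq\Do\preceq(\tau-\eps)I$ and every $E$ with $\|E\|\le\eta$.
\begin{enumerate}
\item[(i)] Problem \eqref{problem} has a unique solution $(L^*,D^*)$. The matrix $D^*$ is the only fixed point of the algorithm and the only local minimizer of $F$.
\item[(ii)] For every $D_0\in\Dc$ and every $k\ge1$,
\[
\|L_k-L^*\|_F+\|D_k-D^*\|_F\le C\sqrt n\,q^k .
\]
\item[(iii)] $\|L^*-\Lo\|_F+\|D^*-\Do\|_F\le C\|E\|_F$. In particular, the recovery is exact when $E=0$.
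\end{enumerate}
\end{theo}
\begin{proof}
Let $\Lo\in\mathcal G_n$ with $n$ large, and suppose that $\|M-\Lo\|\le\zeta$ for a small constant $\zeta$. Then $|\lambda_l(M)|\le\zeta$ for $l>r$, and $\lambda_r(M)-\lambda_{r+1}(M)\ge\lambda_-/2$. Hence $\|\Pi_M-\Pi\|=O(\zeta)$ by the Davis--Kahan theorem. By \eqref{deriv} and (T3), for $\zeta$ small enough we have $\|R'\|\le1$ and
\[
(1-q)\|H\|_F^2\le\langle H,R'[H]\rangle\le\|H\|_F^2\qquad\text{for all diagonal }H .
\]
Here we used $1-q<(1-\alpha)^2$.

Take $\eta\le\zeta/2$, and consider the convex set
\[
\mathcal B=\{D\in\Dc:\ \|D-\Do\|\le\zeta/2\}.
\]
On $\mathcal B$, the map $D\mapsto D+\diag R$ has the self-adjoint derivative $H\mapsto H-\diag R'[H]$, whose eigenvalues lie in $[0,q]$. The projection onto $\Dc$ is nonexpansive. Thus $D\mapsto D^+$ is single valued and $q$-Lipschitz on $\mathcal B$ for the Frobenius norm.

Apply Theorem \ref{th:all} with accuracy $\min\{\eps,\zeta/2\}$, decreasing $\eta$ if necessary. Every trajectory lies in $\mathcal B$ from some time $K$ on. In particular every fixed point lies in $\mathcal B$, so there is at most one. Lemma \ref{le:basic}(iv) now gives (i).

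For $k\ge K$ we obtain
\[
\|D_k-D^*\|_F\le q^{k-K}\zeta\sqrt n,\qquad\|L_{k+1}-L^*\|_F\le2\|D_k-D^*\|_F .
\]
The earlier iterates with $k\ge1$ have bounded spectral norm, so (ii) follows.

Finally, Lemma \ref{le:basic}(ii) shows that one iteration moves the point $\Do\in\mathcal B$ by at most $\|E\|_F$. Therefore $\|D^*-\Do\|_F\le\|E\|_F/(1-q)$. The bound on $L^*$ follows from Lemma \ref{le:basic}(ii) as well.
\end{proof}

\begin{rem}
Let $\Sigma$ be the sample covariance matrix of $N\ge n$ Gaussian observations from the model. Then $\|E\|=O(\sqrt{n/N})$ with probability tending to one \cite{vershynin}. So both theorems apply as soon as $N/n$ exceeds a constant.
\end{rem}

\begin{rem}
The number $\alpha(2-\alpha)$ cannot be lowered. For $E=0$ and $\Do\succ0$, the derivative of the iteration at $\Do$ is $H\mapsto H-\diag(\Pi H\Pi)$. Its Rayleigh quotient at $e_1e_1\tp$ is $1-\Pi_{11}^2\to\alpha(2-\alpha)$.
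\end{rem}

\section{Sharpness of the threshold}\label{se:sharp}

The threshold has a spectral meaning. An isolated error $\delta\in(0,\tau)$ creates an eigenvalue near $\Phi_0(\delta)$, below the bulk of the nonzero spectrum of $\Lo$. The algorithm assigns this eigenvalue to the residual and corrects the error. At $\delta=\tau$ the eigenvalue merges with the bulk, by the mechanism known from spiked random matrices \cite{bbp,bgn}. Beyond that point the algorithm treats the error as a common factor. We show that one such coordinate is enough to defeat it.

\begin{theo}\label{th:trap}
Consider a typical sequence, with diagonal matrices $\Do$ satisfying $0\preceq\Do\preceq BI$ and $d:=\Do_{11}\ge\tau+\eps$ for fixed $B,\eps>0$. Let $\hat D=\Do-d\,e_1e_1\tp$.
\begin{enumerate}
\item[(i)] If $E=0$ and $D_0=\hat D$, then $(D_k)_{11}\to0$ as $n\to\infty$, for every fixed $k$.
\item[(ii)] There are symmetric matrices $E$ with $\|E\|_F\to0$ for which, when $n$ is large, the Heywood case $\hat D$ is a local minimizer of $F$, although
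\[
F(\hat D)\to\lambda_-^2>0\qquad\text{and}\qquad\min_{\Dc}F\to0 .
\]
Every run started close enough to $\hat D$ converges to a point where $F$ equals $F(\hat D)$.
\end{enumerate}
\end{theo}
\begin{proof}
(i) We have $F(D_0)\le B^2$. By Lemma \ref{le:basic}(i), $\|D_k-\Do\|_F\le(k+1)B$. Lemma \ref{le:entry} thus applies at each fixed iteration. Since $\gamma$ vanishes on $[\tau,\infty)$, the claim follows from \eqref{update} by induction on $k$.

(ii) Let $M_0=\Lo+d\,e_1e_1\tp$. Since $\Pi_{11}\to1-\alpha$ by (T2), the range $\mathcal V$ of $M_0$ has dimension $r+1$ and contains $e_1$. Put $\lambda'=\lambda_{r+1}(M_0)$, so that $0<\lambda'\le\lambda_r(\Lo)$.

The eigenvalues of $M_0$ in $(0,\lambda_r(\Lo))$ are the zeros of the increasing function $1+d\,[(\Lo-x)^{-1}]_{11}$. For fixed $x\in(0,\lambda_-)$ we have $0<\omega_0(x)<\tau$. By \eqref{GTT}, this function is then negative at $x$ for large $n$. Hence $\lambda'\to\lambda_-$.

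Take the eigenvector in (T1), set its first entry to zero, and normalize. This gives a unit vector $\xi\in\mathcal V$ with
\[
\xi\perp e_1,\qquad b:=\max_i|\xi_i|\to0,\qquad\|M_0\xi-\lambda_-\xi\|\to0 .
\]
Let $\hat\Pi$ project onto $\mathcal V^\perp\oplus\mathbb R\xi$, and let $\hat L=(I-\hat\Pi)M_0(I-\hat\Pi)$. Then $\hat L\in\Lc$, its range contains $e_1$, and
\begin{equation}\label{Lhat}
\lambda_r(\hat L)\ge\lambda',\qquad\|M_0-\hat L-\lambda_-\xi\xi\tp\|_F\to0 .
\end{equation}

Let $\mathcal H$ be the space of diagonal matrices with $H_{11}=0$. We have $\hat\Pi=\Pi-vv\tp+\xi\xi\tp$, where $v=\Pi e_1/\|\Pi e_1\|$. By (T2), $\max_{i\ne1}|v_i|\to0$. So $\|Hv\|+\|H\xi\|=o(1)\|H\|_F$ on $\mathcal H$, and (T3) gives
\begin{equation}\label{inj}
\|\hat\Pi H\hat\Pi\|_F^2\ge((1-\alpha)^2-o(1))\|H\|_F^2\qquad\text{for }H\in\mathcal H .
\end{equation}
Since $\hat\Pi e_1=0$, the map $H\mapsto\diag(\hat\Pi H\hat\Pi)$ sends $\mathcal H$ to itself. By \eqref{inj} it has a bounded inverse. As $\|\diag(\xi\xi\tp)\|_F\le b$, there is $\hat H\in\mathcal H$ with $\|\hat H\|_F=O(b)$ such that
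\[
\hat R:=(\lambda'-\sqrt b)\,\xi\xi\tp-\hat\Pi\hat H\hat\Pi
\]
has zero diagonal. We set $E=\hat L+\hat R-M_0$, so that $\Sigma-\hat D=\hat L+\hat R$. By \eqref{Lhat}, $\|E\|_F\to0$. Hence $\min F\le F(\Do)\le\|E\|_F^2\to0$.

The matrices $\hat L$ and $\hat R$ have orthogonal ranges. One eigenvalue of $\hat R$ equals $\lambda'-\sqrt b+O(b)$, and the others are $O(b)$. A unit eigenvector $u$ for the first one satisfies $\|u-\xi\|=O(b)$, so all its entries are $O(b)$. Thus $\hat L+\hat R$ has a gap of at least $\sqrt b/2$ after its $r$-th eigenvalue, and its residual is $\hat R$. In particular, $F(\hat D)=\|\hat R\|_F^2\to\lambda_-^2$.

We apply \eqref{deriv} at this matrix. The terms of the sum with $l=r+1$ contribute $O(b^{-1/2})\|Hu\|^2=O(b^{3/2})\|H\|_F^2$. The other terms contribute $O(b)\|H\|_F^2$. With \eqref{inj}, for large $n$ we obtain
\begin{equation}\label{hess}
\tfrac12(1-\alpha)^2\|H\|_F^2\le\langle H,R'[H]\rangle\le\tfrac32\|H\|_F^2\qquad\text{for }H\in\mathcal H .
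\end{equation}
Now fix $n$. By continuity, \eqref{hess} holds in a neighbourhood of $\hat D$, with slightly weaker constants that still lie in $(0,2)$. Write the points of this neighbourhood as $\hat D+te_1e_1\tp+H$, with $H\in\mathcal H$.

Because $e_1$ lies in the range of $\hat L$, the residual at $\hat D+te_1e_1\tp$ is $\hat R$ for all small $t\ge0$. These points are therefore fixed points, at which $F$ equals $F(\hat D)$ and has zero gradient. By \eqref{hess}, $F$ is convex in $H$ near them. So $\hat D$ is a local minimizer.

Finally, compare one iteration from $(t,H)$ with the fixed point $(t,0)$. The projection onto $\Dc$ is nonexpansive in each coordinate, so \eqref{hess} gives
\[
\|H^+\|_F\le q'\|H\|_F,\qquad|t^+-t|\le C_n\|H\|_F,
\]
for some $q'<1$ and a constant $C_n$ that may depend on $n$. A run started close enough to $\hat D$ thus stays in the neighbourhood and converges to a point with $H=0$.
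\end{proof}

\begin{rem}
Part (i) shows that $\tau$ cannot be increased in Theorem \ref{th:all}, even when $E=0$. Part (ii) shows that it cannot be increased in Theorem \ref{th:main}, for any $\eta>0$. If $\Do$ is bounded below by a positive constant, the matrix $\Sigma$ in part (ii) is positive definite for large $n$, so it is a genuine covariance matrix.
\end{rem}

\section{Conclusions}

For Gaussian loadings and any proportion $\alpha<1$ of factors, alternating minimization solves the minimum residual problem from every initial point, provided that the idiosyncratic variances stay below the threshold \eqref{tau}. It reaches accuracy $\eps$ in $O(\log(n/\eps))$ iterations, without regularization. Above the threshold it still recovers the decomposition on average, but individual variables can be trapped in Heywood cases.

Some questions are left open. Our constants come from compactness, so the proof does not reach the regime $n-r=o(n)$ next to Ledermann's bound. The rows of the loading matrix are identically distributed, and rows with different scales would require an extension of Lemma \ref{le:order}. Finally, the trap in Theorem \ref{th:trap}(ii) uses a vanishing perturbation. We have not determined whether the unperturbed model has spurious local minima above the threshold.

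\end{document}
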